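\documentclass[11pt]{article}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{booktabs}
\usepackage[letterpaper,hmargin=1in,vmargin=1in]{geometry}

\newcommand{\tab}{\hspace{.25in}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbf{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}{\par\noindent\emph{Proof:} }{\quad$\Box$\par\medbreak}

\begin{document}

\title{Speedup for Fleets of Traveling Repairmen with Time Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fleet of $k$ identical repairmen is given $n$ requests in an undirected metric, each with a profit and a time window of positive length. The number $k$ is part of the input. We ask how much faster the repairmen must move for a polynomial-time algorithm to match the optimal profit of $k$ repairmen at unit speed. If no window lies in the interior of another, as with unit windows or with deadlines alone, an absolute constant speedup recovers the \emph{entire} optimal profit. For arbitrary windows, speedup $O(\epsilon^{-1}\log n)$ recovers a $1-\epsilon$ fraction, and speedup $O(L)$ recovers all of it, where $L$ is the ratio of the longest window length to the shortest. The algorithms are deterministic, add no repairmen, and violate no windows. Unless P $=$ NP, the linear dependence on $1/\epsilon$ and on $L$ cannot be improved.
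\end{abstract}

\section{Introduction}

A company that repairs appliances rarely employs just one repairman. Its dispatcher must decide which clients to accept, who will visit them, and in what order, so that each visit falls within the hours that the client has requested. A perfect plan is too expensive to compute. It is natural to hope that faster vehicles can make up for an imperfect one.

For a single vehicle, this is the traveling repairman problem, also called orienteering with time windows. Bansal et al.\ \cite{Bansal} gave an $O(\log^2 n)$-approximation for $n$ requests. Zhao and Xiao \cite{ZhaoXiao} recently improved the ratio to $O(\sqrt{\log n/\log\log n})$ and showed that no constant is possible unless P $=$ NP. When all windows have unit length, Frederickson and Wittman \cite{FW1} obtain a constant ratio by \emph{trimming} each window to one of a sequence of disjoint periods.

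In \cite{FW2}, the same authors ask how much profit can be bought with speed, in the spirit of resource augmentation in scheduling \cite{Kalyanasundaram,Bansal2}. Their repairman moves $s$ times as fast as the optimal one with which he is compared. For unit windows they obtain ratios of $6\gamma/(s+1)$ for $1\le s\le 2$ and $4\gamma/s$ for $2\le s\le 4$, where $\gamma$ is 1 on a tree and $2+\epsilon$ in a general metric. They extend the tradeoff to a bounded range of window lengths in \cite{FW3}.

For a fleet, the standard approximation plans one repairman at a time on the requests that remain \cite{Blum,FW4}. Even with a perfect algorithm for one repairman, the guarantee of this greedy method tends to $1-1/e$ as the fleet grows. Nor does any fixed speedup $s$ make the method optimal. On a line, place requests at $0$ and $3s+3$ with window $[0,1]$, and at $-3$ and $3s$ with window $[2,3]$. Two repairmen at unit speed service all four. Traveling from $0$ to $3s$ is a best run for one fast repairman, but it leaves two requests that his partner cannot both reach. The loss comes from poor coordination between distant vehicles, and it is not evident that speed can offset such a loss at all.

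We show that it can. Let $\OPT_k$ be the optimal profit of $k$ repairmen at unit speed. For windows of positive length in any undirected metric, and for every $k$, we give deterministic polynomial-time algorithms with the following guarantees.
\begin{itemize}
\item If no window lies in the interior of another, $k$ repairmen at a constant speedup earn at least $\OPT_k$. More generally, speedup $O(D)$ suffices, where $D$ is a measure of nesting that we call \emph{crowding}. It never exceeds the ratio $L$ of the longest window length to the shortest (Theorem~\ref{thm:exact}).
\item For arbitrary windows, $k$ repairmen at speedup $O(\epsilon^{-1}\log n)$ earn at least $(1-\epsilon)\OPT_k$ (Theorem~\ref{thm:arbitrary}).
\end{itemize}
Conversely, at speedup $s$ it is NP-hard to avoid losing an $\Omega(1/s)$ fraction of the profit, even when $L=O(s)$ (Theorem~\ref{thm:hard}). Thus, unless P $=$ NP, the speedup needed to match the optimum is $\Theta(D)$, and the fraction of profit that must be lost on arbitrary windows lies between $\Omega(1/s)$ and $O((\log n)/s)$. Our constants are large, so we do not improve the ratios of \cite{FW2} for $s\le 4$.

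Because the first result loses no profit, it also applies when every request must be serviced. For bounded crowding, it finds a fleet no larger than the smallest unit-speed fleet, at constant speedup. It also gives a constant approximation to the least speed at which $k$ vehicles can service all requests. For unit windows, the latter was shown for $k=1$ in \cite{FW1}, and the minimum fleet problem was studied in \cite{FW4} on trees where one vehicle suffices.

Our algorithm rounds a linear program in which the fleet is a fractional flow through time. Rounding the flow is easy, but it may correlate the repairmen arbitrarily, so that they all appear near a request together or are all absent. We therefore give the work in each neighborhood to a \emph{team} whose size can be controlled. Teams need to overlap, but we draw them from just two families of disjoint sets, and a flow network can enforce both families at once. Every request is then serviced with probability at least its fractional value.

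Several ingredients come from earlier work. Choosing centers in decreasing order of fractional coverage is used for center problems with outliers \cite{Chakrabarty,Harris}, and clustering is combined with flow rounding for moving centers in \cite{Deng}. Our relaxation within a period follows \cite{PostSwamy,FriggstadSwamy}. Splitting spanning trees and matching the pieces to vehicles comes from \cite{Even,Arkin}, and we measure the pieces with the cost shares of Bird \cite{Bird}, as is also done in \cite{BelgiNutov}. For one tour without windows, a constant factor in length is known to recover the optimal profit. Zhao and Xiao \cite{ZhaoXiao} prove this even in directed graphs, and they too treat large and small fractional values separately. Relaxations of windows and speed for one vehicle also appear in \cite{Bansal,Gao}.

In Sect.~\ref{sec:lp}, we define the problem and its relaxation. In Sect.~\ref{sec:teams}, we show that speedup allows the relaxation to be rounded without loss. Sects.~\ref{sec:exact} and~\ref{sec:arbitrary} apply this rounding to windows of bounded crowding and to arbitrary windows. Sect.~\ref{sec:hard} gives the lower bound.

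\section{A Relaxation for Fleets without Speedup}
\label{sec:lp}

Each request $v$ has a location in a metric $d$, a profit $w(v)\ge 0$, and a closed time window $W_v$ of positive length $|W_v|$. All data are rational, and requests may share a location. A \emph{run} at speedup $s$ is a sequence of timed visits in which traveling a distance $\ell$ takes time at least $\ell/s$. It services $v$ if it visits the location of $v$ during $W_v$. The profit of $k$ runs is the total profit of the requests that at least one of them services.

In the \emph{unrooted} problem, runs may start and end anywhere, and we may assume that $k\le n$. Our profit guarantees also hold for the \emph{rooted} problem, in which all windows lie in $[0,\tau]$ and repairman $i$ starts at a given location $o_i$ at time 0. We may further require all repairmen to reach a common location $o^*$ by time $\tau$, provided that $d(o_i,o^*)\le\tau$ for all $i$.

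A \emph{trimming of ratio $\theta$} consists of closed time intervals with disjoint interiors, called \emph{periods}, and an assignment of each request $v$ to a period $P\subseteq W_v$ with $|W_v|\le\theta|P|$. The trimming of unit windows in \cite{FW1} has ratio 2. In this section and the next, a trimming is given. Let $V_P$ be the set of requests assigned to $P$, let $t_P$ be the midpoint of $P$, and let $B_P=2\theta|P|$. The window of every request in $V_P$ lies in $[t_P-B_P/2,\,t_P+B_P/2]$.

Define an acyclic network with a node for each request, a source for each repairman, and one sink. If period $P$ precedes period $Q$, there is an arc from $u\in V_P$ to $u'\in V_Q$ whenever
\begin{equation}
d(u,u')\le t_Q-t_P+(B_P+B_Q)/2. \label{eq:arc}
\end{equation}
Each source has an arc to every request and to the sink, and each request has an arc to the sink. If $o_i$ is prescribed, we regard source $i$ as located at $o_i$ in a period of length 0 at time 0, and we keep only those of its arcs to requests that satisfy (\ref{eq:arc}). If $o^*$ is prescribed, we treat the sink likewise at time $\tau$.

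Our linear program sends one unit of flow from each source to the sink. Let $y_u$ be the flow through request $u\in V_P$. It represents repairmen whose first request in $V_P$ is $u$. Let $N(u)$ be the set of requests in $V_P$ within distance $B_P$ of $u$. The work of these repairmen is described by a variable $x_{uv}\ge0$ for each $v\in N(u)$ and a variable $z^u_e\ge 0$ for each ordered pair $e$ of distinct requests in $N(u)$. Write $z^u(\delta^{in}(S))$ and $z^u(\delta^{out}(S))$ for the sums over pairs entering and leaving a set $S$. We maximize $\sum_v w(v)x_v$ subject to the flow constraints and
\begin{align*}
&0\le x_v\le 1,\qquad x_v\le \textstyle\sum_{u:\,v\in N(u)}x_{uv} &&\text{for all } v,\\
&x_{uv}\le y_u &&\text{for all } u \text{ and } v\in N(u),\\
&z^u(\delta^{in}(v))\ge z^u(\delta^{out}(v)) &&\text{for all } u \text{ and } v\in N(u)\setminus\{u\},\\
&z^u(\delta^{in}(S))\ge x_{uv} &&\text{for all } u \text{ and } v\in S\subseteq N(u)\setminus\{u\},\\
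&\textstyle\sum_e d(e)z^u_e\le B_P\,y_u &&\text{for all } P \text{ and } u\in V_P.
\end{align*}
Minimum cut computations separate the constraints indexed by $S$, so the program can be solved in polynomial time \cite{GLS}.

\begin{lemma}
\label{lem:lp}
The value of the linear program is at least $\OPT_k$, the optimal unit-speed profit on the untrimmed windows.
\end{lemma}

\begin{proof}
Take $k$ optimal runs, and credit each serviced request to one run that services it. Suppose that a run is credited with requests in $V_P$, the first being $u$. It services all of them within $B_P/2$ of time $t_P$. In order of service, they therefore form a path from $u$ of length at most $B_P$. Set $z^u$ to 1 on the arcs of this path and $x_{uv}$ and $x_v$ to 1 on its requests. The first requests of a run in two different periods satisfy (\ref{eq:arc}), as do its prescribed endpoints. Listing these requests in order of period gives a path from the source of the run to the sink. Send one unit of flow along each such path, and set all other variables to 0.
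\end{proof}

To turn the variables $z^u$ into short paths, we use a packing theorem of Bang-Jensen, Frank, and Jackson \cite{BFJ}, in the polynomial-time weighted form given by Post and Swamy \cite{PostSwamy}.

\begin{proposition}[\cite{BFJ,PostSwamy}]
\label{prop:pack}
Let a digraph with root $u$ have rational arc capacities $z\ge0$ such that $z(\delta^{in}(v))\ge z(\delta^{out}(v))$ for all $v\ne u$. Let $\lambda_v$ be the maximum flow value from $u$ to $v$, and let $y\ge0$ be rational. In polynomial time, one can find arborescences rooted at $u$, not necessarily spanning, with nonnegative weights summing to $y$, such that those containing an arc $e$ have total weight at most $z_e$ and those containing a node $v\neq u$ have total weight at least $\min\{y,\lambda_v\}$.
\end{proposition}

\begin{lemma}
\label{lem:trips}
Given a feasible solution and a request $u\in V_P$, we can find in polynomial time a collection of paths in $N(u)$, called the \emph{trips} of $u$, with weights $\omega(T)>0$, such that each trip has length at most $2B_P$, the total weight is at most $2y_u$, and the trips containing any $v\in N(u)$ have total weight at least $x_{uv}$.
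\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:pack} to $z^u$ and $y_u$. By the cut constraints, the arborescences containing $v$ have weight at least $x_{uv}$. Listing the nodes of an arborescence of length $\ell$ in preorder gives a path of length at most $2\ell$. Cut this path into at most $1+\ell/B_P$ node-disjoint paths of length at most $2B_P$, and give each the weight of the arborescence. The weighted sum of the lengths $\ell$ is at most $B_Py_u$, so the trips have total weight at most $2y_u$.
\end{proof}

\section{The Team Approach for Rounding without Loss}
\label{sec:teams}

Fix a feasible solution and its trips. We describe the construction for one period $P$, writing $B$ for $B_P$. It is carried out in every period.

The \emph{mass} of a set of requests is the sum of their values $y_u$. For $u\in V_P$, let $h(u)$ be the mass of the requests in $V_P$ within distance $6B$ of $u$. While some request in $V_P$ is unmarked, choose an unmarked request $c$ with the largest $h(c)$ as a \emph{center}. Its \emph{cell} consists of the unmarked requests of $V_P$ within $12B$ of $c$, which we then mark. Its \emph{core} consists of all requests of $V_P$ within $6B$ of $c$, marked or not. The cells partition $V_P$. The cores are pairwise disjoint because the centers are more than $12B$ apart.

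The trips of the requests in the cell of $c$ are called the \emph{trips of center $c$}. The repairmen who perform this work must be numerous enough to do it and present often enough. Those passing through the cell meet the first need, and those passing through the core meet the second. Whichever set has more mass meets both. Let $\mu_c$ be the larger of the two masses, and let $\sigma_c=\min\{1,\mu_c\}$. Since the core has mass $h(c)$,
\begin{equation}
\sum_{T\text{ a trip of center }c}\omega(T)\le 2\mu_c
\qquad\text{and}\qquad
\mu_c\ge h(u)\ \text{ for all $u$ in the cell of $c$.} \label{eq:team}
\end{equation}
A center with $\mu_c=0$ has no trips, and we omit it from the sums below.

We now alter the network so that it counts the repairmen in every core and cell. For each center $c$, add a \emph{core arc} and a \emph{cell arc} on four new nodes. Join the head of the core arc to each request in the core, and join each request in the cell to the tail of the cell arc. An original arc that entered a request in the core now enters the tail of the core arc. An original arc that left a request in the cell now leaves the head of the cell arc. The network remains acyclic. The fractional flow carries over to it, with each core arc and cell arc carrying the mass of its set.

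The flows that lie between the floor and the ceiling of this flow on every arc form an integral polytope. Hence, in polynomial time, we can write the fractional flow as a convex combination of polynomially many integral flows in that polytope \cite{GLS}. Choose one at random according to its coefficient, and decompose it into a path for each repairman. The \emph{team} of $c$ consists of the repairmen who use the core arc of $c$ if the core has mass $\mu_c$, and those who use the cell arc otherwise. Its size $K_c$ satisfies
\begin{equation}
K_c\in\{\lfloor\mu_c\rfloor,\lceil\mu_c\rceil\},\qquad
\E[K_c]=\mu_c,\qquad
\Pr[K_c\ge1]=\sigma_c,\qquad
K_c/\mu_c\le 2/\sigma_c. \label{eq:size}
\end{equation}
A repairman belongs to at most two teams in each period. We will use nothing about the joint distribution of the team sizes.

For $v\in V_P$, let $\omega_c(v)$ be the total weight of the trips of center $c$ that contain $v$. Lemma~\ref{lem:trips} gives $\sum_c\omega_c(v)\ge x_v$. Call $v$ \emph{heavy} if
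\[
\sum_c \omega_c(v)/\sigma_c\ge 1/4,
\]
and \emph{light} otherwise. Light requests will be serviced by sampling trips. Sampling is not reliable enough for heavy requests, so we divide them among the teams in advance.

\begin{lemma}
\label{lem:bundles}
In polynomial time, we can give each heavy request in $V_P$ a nonnegative \emph{price} and partition these requests into \emph{bundles}, so that the heavy requests on any trip have total price at most $4B$, and each bundle has total price at least $2B$ and is contained in a tree of length at most $4B$.
\end{lemma}

\begin{proof}
Let $Z$ be a maximal set of heavy requests with pairwise distances greater than $2B$. Find a minimum spanning tree of the heavy requests with $Z$ contracted to a point. This is a shortest forest connecting every heavy request to $Z$, and we root each of its trees at its unique member of $Z$. A root has price $2B$. The price of any other heavy request is the length of the edge to its parent. This is at most $2B$, since the edge could be replaced by one to the nearest member of $Z$.

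Let $S$ be the set of heavy requests on a trip, and assume that it is nonempty. It lies on a path of length at most $2B$ and so contains at most one root. Delete the parent edges of $S\setminus Z$. Every heavy request is still connected to $S\cup Z$. Add the path through $S$ and, if $S$ contains no root, an edge of length at most $2B$ from $S$ to $Z$. Now every heavy request is again connected to $Z$, so the deleted length is at most the added length. Whether or not $S$ contains a root, its price is at most $4B$.

To form the bundles, repeatedly choose a deepest node $v$ whose remaining proper descendants have total price at least $2B$. The remaining subtree of each child of $v$, including the child, has price less than $4B$. If one of these subtrees has price at least $2B$, remove it as a bundle. Otherwise, remove as a bundle a minimal collection of them with total price at least $2B$. In both cases the price is less than $4B$, and the parent edges of the bundle form a tree of that length. When no such $v$ exists, what remains of each tree has length less than $2B$ and contains a root of price $2B$. We make it a bundle as well.
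\end{proof}

\begin{lemma}
\label{lem:assign}
In polynomial time, we can assign the bundles to centers so that each bundle meets a trip of its center, and center $c$ receives at most $32\max\{1,\lfloor\mu_c\rfloor\}$ bundles. Every request $v$ in a bundle assigned to $c$ has $x_v\le\sigma_c$.
\end{lemma}

\begin{proof}
Write $\phi$ for total price. For a bundle $A$ and a center $c$, define
\[
a(A,c)=\frac{2}{B}\sum_{T\text{ a trip of center }c}\frac{\omega(T)}{\sigma_c}\,\phi(T\cap A).
\]
Because the requests in $A$ are heavy, $\sum_c a(A,c)\ge (2/B)\phi(A)/4\ge1$. By Lemma~\ref{lem:bundles} and (\ref{eq:team}),
\[
\sum_A a(A,c)\le\frac2B\cdot\frac{2\mu_c}{\sigma_c}\cdot 4B=16\max\{1,\mu_c\}\le32\max\{1,\lfloor\mu_c\rfloor\}.
\]
Scaling the values of each bundle down to sum to 1 gives a fractional assignment within these integer capacities. A flow computation then gives an integral assignment using only pairs with $a(A,c)>0$.

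If $A$ is assigned to $c$, it meets a trip of some request $u$ in the cell of $c$. Every $v\in A$ is therefore within $5B$ of $u$, and every $u'$ with $v\in N(u')$ is within $6B$ of $u$. Thus $x_v\le\sum_{u':\,v\in N(u')}y_{u'}\le h(u)\le\mu_c$. Also $x_v\le1$.
\end{proof}

The procedure FLEET collects these steps. A nonempty team has at least $\max\{1,\lfloor\mu_c\rfloor\}$ members, so its bundles can be shared as stated. By (\ref{eq:team}), the probabilities in each draw sum to at most 1.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{FLEET}\\
\midrule
\tab Solve the linear program and find the trips.\\
\tab In each period, find the centers and bundles, and assign the bundles to centers.\\
\tab Choose a random integral flow in the altered network and form the teams.\\
\tab For each center $c$ whose team is nonempty,\\
\tab\tab Share the bundles of $c$ among its team, at most 32 to a member.\\
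\tab\tab Let each member make 4 independent draws, each giving trip $T$ of center $c$\\
\tab\tab\tab with probability $\omega(T)/(2\mu_c)$ and nothing with the remaining probability.\\
\tab Let each repairman service his bundles and trips in the middle half of their period.\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}
\label{lem:prob}
FLEET gives each request $v$ to some repairman with probability at least $x_v$.
\end{lemma}

\begin{proof}
If $v$ is heavy and its bundle is assigned to $c$, then $v$ is given out whenever $K_c\ge1$. This has probability $\sigma_c\ge x_v$.

Suppose that $v$ is light, and condition on the integral flow. The draws are independent, so the probability that they all miss $v$ is at most $e^{-\Lambda}$, where
\[
\Lambda=\sum_c 4K_c\,\frac{\omega_c(v)}{2\mu_c}.
\]
By (\ref{eq:size}), every choice of flow has $\Lambda\le4\sum_c\omega_c(v)/\sigma_c<1$, and so $1-e^{-\Lambda}\ge\Lambda/2$. Averaging over the flows, $v$ is given out with probability at least $\E[\Lambda]/2=\sum_c\omega_c(v)\ge x_v$.
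\end{proof}

\begin{lemma}
\label{lem:speed}
Every outcome of FLEET can be carried out at speedup $10^4\theta$.
\end{lemma}

\begin{proof}
Consider a repairman whose path passes through a request $u\in V_P$. He enters the period on an arc that originally ended at some request $u^-$, and he leaves on an arc that originally began at some request $u^+$. The requests $u$ and $u^+$ lie in the cell of the same center $c'$. If $u$ lies in the core of a center $c$, then so does $u^-$, and he follows the walk $u^-,c,c',u^+$, of length at most $6B+18B+12B=36B$. Otherwise $u^-=u$, and he follows $u^-,c',u^+$, of length at most $24B$.

This walk visits the center of each of his teams. From there he makes a round trip for each of his bundles and trips. Every trip of a center lies within $13B$ of it. Thus a trip costs at most $13B+2B+13B=28B$, and a bundle, toured by doubling its tree, costs at most $13B+8B+13B=34B$. His total distance is at most
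\[
36B+2(32\cdot34B+4\cdot28B)=2436B=4872\,\theta|P|.
\]
At speedup $10^4\theta$, this fits in the middle half of $P$, which lies in the window of every request in $V_P$.

Now consider an original arc on his path, from period $P$ to period $Q$, and let $g\ge0$ be the time between these periods. By (\ref{eq:arc}), the arc has length at most $g+(\theta+1/2)(|P|+|Q|)$. The time between the two middle halves is $g+(|P|+|Q|)/4$, so speedup $4\theta+2$ suffices. The same calculation applies to prescribed endpoints, whose periods have length 0.
\end{proof}

\begin{theorem}
\label{thm:trim}
Given a rooted or unrooted instance and a trimming of ratio $\theta$, we can find in deterministic polynomial time $k$ runs at speedup $10^4\theta$ with profit at least $\OPT_k$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:lp} and~\ref{lem:prob}, the expected profit of the requests that FLEET gives out is at least $\OPT_k$. Once the flow and any subset of the draws are fixed, the probability that a request is missed is either 0 or a product over the remaining draws. We can therefore compute conditional expected profits exactly. Choose the best of the polynomially many flows, and then fix the draws one at a time without decreasing the conditional expectation. Lemma~\ref{lem:speed} turns the outcome into runs.
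\end{proof}

\section{Analysis of Speedup for Windows of Bounded Crowding}
\label{sec:exact}

Theorem~\ref{thm:trim} applies directly to unit windows, with $\theta=2$. Because periods may differ in length, it applies much more widely. Define the \emph{crowding} of an instance to be the least $D\ge1$ such that every window $W$ contains an open interval of length $|W|/D$ that contains no window.

We have $D=1$ exactly when no window lies in the interior of another. This includes windows of equal length, windows that close in the order in which they open, and windows that open together and have arbitrary deadlines. We always have $D\le L$, since an open interval no longer than the shortest window contains no window. We also have $D\le n$, since the midpoints of the other windows cut $W$ into at most $n$ such open intervals.

\begin{lemma}
\label{lem:crowding}
For an instance of crowding $D$, a trimming of ratio $17D$ can be found in polynomial time.
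\end{lemma}

\begin{proof}
We use a Whitney-type decomposition of time. Let $\rho(t)$ be the least $r$ such that $[t-r,t+r]$ contains a window. Then $|\rho(t)-\rho(t')|\le|t-t'|$. Starting when the first window opens, lay down consecutive periods until all windows are covered, giving length $\rho(t)/4$ to the period that starts at $t$. It follows that
\begin{equation}
3|P|\le\rho(t)\le5|P|\qquad\text{for all }t\in P. \label{eq:rho}
\end{equation}
The value $\rho(t)$ is at least half the shortest window length and at least the distance from $t$ to the nearest window endpoint. Hence the number of periods between consecutive endpoints is at most logarithmic in the ratio of the time horizon to the shortest window length, and the construction takes polynomial time.

Consider a window $W$. For $t\in W$ we have $\rho(t)\le|W|$, so every period meeting $W$ has length at most $|W|/3$. Let $m$ be the midpoint of an open interval in $W$ of length $|W|/D$ that contains no window. Then $\rho(m)\ge|W|/(2D)$, and a period $P$ containing $m$ has length at least $|W|/(10D)$. If $P\subseteq W$, we trim $W$ to $P$. Otherwise $P$ extends past one end of $W$, and its neighbor $P'$ on the other side lies in $W$. Applying (\ref{eq:rho}) at their common endpoint gives $|P'|\ge3|P|/5>|W|/(17D)$, and we trim $W$ to $P'$.
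\end{proof}

\begin{theorem}
\label{thm:exact}
For a rooted or unrooted instance of crowding $D$, we can find in deterministic polynomial time $k$ runs at speedup $O(D)$ with profit at least $\OPT_k$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:trim} to the trimming of Lemma~\ref{lem:crowding}.
\end{proof}

\begin{corollary}
For unrooted instances of crowding $D$, polynomial time suffices to service all requests
\begin{enumerate}
\item[(a)] at speedup $O(D)$, using no more repairmen than are necessary at unit speed, or
\item[(b)] with a given number $k$ of repairmen, at $O(D)$ times the least speed at which this is possible.
\end{enumerate}
\end{corollary}

\begin{proof}
Give every request profit 1. For (a), apply Theorem~\ref{thm:exact} with $k=1,2,\ldots$ until all requests are serviced. For (b), no motion is needed if there are at most $k$ distinct locations. Otherwise the least speed is at least the smallest positive distance divided by the time horizon. Take this value as the unit speed, and double it until Theorem~\ref{thm:exact} services all requests. The final value is at most twice the least speed. The number of doublings is polynomial, since one repairman who tours all locations twice per shortest window length services everything.
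\end{proof}

\section{Analysis of Speedup for Arbitrary Windows}
\label{sec:arbitrary}

When a long window is filled with short ones, no trimming has small ratio, and we must give up some requests to make room. As in \cite{FW2}, we try several sets of periods and argue by averaging that one of them is good.

A \emph{dyadic} interval has the form $[j2^e,(j+1)2^e]$ for integers $j$ and $e$. For each request $v$, choose a dyadic interval $J_v\subseteq W_v$ with $|W_v|/4<|J_v|\le|W_v|/2$. The \emph{population} of a dyadic interval $J$ is the number of requests $v$ with $J_v\subseteq J$. The \emph{sparse half} of $J$ is the half with the smaller population, or the left half in case of a tie. Given a positive integer $M$, cut the sparse half into $M$ equal parts $P_1(J),\ldots,P_M(J)$, numbered from left to right.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{MAKE-ROOM($M$)}\\
\midrule
\tab For $i$ from 1 to $M$,\\
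\tab\tab Starting from the full instance, discard each request $v$ for which there is a\\
\tab\tab\tab request $u$ with $|J_u|>|J_v|$ such that the interiors of $P_i(J_u)$ and $P_i(J_v)$ meet.\\
\tab\tab Trim each remaining request $v$ to the period $P_i(J_v)$.\\
\tab\tab Apply Theorem~\ref{thm:trim} to the remaining requests.\\
\tab Return the most profitable of the $M$ solutions.\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}
\label{lem:discard}
Each request is discarded for at most $3H$ values of $i$, where $H=\log_2\min\{n,2L\}$.
\end{lemma}

\begin{proof}
If $u$ causes $v$ to be discarded, then $J_v$ lies in the sparse half of $J_u$. Follow the chain of dyadic intervals containing $J_v$, from smaller to larger. The population starts at 1 or more, never decreases, and never exceeds $n$. It at least doubles whenever we step up from a sparse half. Thus at most $\log_2n$ distinct intervals $J_u$ can cause $v$ to be discarded. These intervals have distinct lengths, each a power of two strictly between $|J_v|$ and $2L|J_v|$, so there are also at most $\log_2(2L)$ of them.

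Fix one such interval. Let $\ell$ and $\ell'\le\ell/2$ be the lengths of $P_i(J_u)$ and $P_i(J_v)$. Their interiors meet exactly when the left endpoint of the second minus that of the first lies in $(-\ell',\ell)$, an open interval of length at most $3\ell/2$. This difference falls by $\ell-\ell'\ge\ell/2$ when $i$ increases by 1. It therefore lies in the interval for at most 3 values of $i$.
\end{proof}

\begin{theorem}
\label{thm:arbitrary}
For a rooted or unrooted instance with $n\ge2$ arbitrary windows of positive length, and for any $0<\epsilon<1$, we can find $k$ runs at speedup $O(\epsilon^{-1}\log\min\{n,2L\})$ with profit at least $(1-\epsilon)\OPT_k$. The algorithm is deterministic and takes time polynomial in the input size and $1/\epsilon$.
\end{theorem}

\begin{proof}
Run MAKE-ROOM with $M=\lceil3H/\epsilon\rceil$. For each $i$, the distinct periods of the remaining requests have disjoint interiors. For periods of different lengths this follows from the rule for discarding, and distinct periods of equal length lie in distinct dyadic intervals of equal length. Since $|W_v|<4|J_v|=8M|P_i(J_v)|$, we have a trimming of ratio $8M$, and the speedup is $O(M)$.

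Fix $k$ optimal runs for the full instance. By Lemma~\ref{lem:discard}, the part of their profit that is discarded, averaged over $i$, is at most $(3H/M)\OPT_k\le\epsilon\,\OPT_k$. For some $i$, the remaining instance therefore has optimal profit at least $(1-\epsilon)\OPT_k$, all of which Theorem~\ref{thm:trim} recovers.
\end{proof}

\section{The Limits of Speedup}
\label{sec:hard}

We now show that speedup linear in $D$, and linear in $1/\epsilon$, is necessary. We use the hardness of approximating vertex cover \cite{BermanKarpinski}: There is a constant $\delta>0$ such that, given a graph $G=(U,F)$ of maximum degree 3 and an integer $k$, it is NP-hard to distinguish the case that $G$ has a vertex cover of size $k$ from the case that every vertex cover has size greater than $(1+\delta)k$. We may assume that $k\le|U|$ and $|F|\le3k$.

\begin{theorem}
\label{thm:hard}
There is a constant $\eta>0$ such that the following holds for every integer $s\ge1$. Unless P $=$ NP, no polynomial-time algorithm always finds $k$ runs at speedup $s$ with profit at least $(1-\eta/s)\OPT_k$, where $k$ is part of the input. This holds for unrooted instances with unit profits whose windows have lengths $1$ and $28s+1$.
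\end{theorem}

\begin{proof}
Greedily find a proper vertex coloring $\chi:U\to\{0,\ldots,3\}$ and a proper edge coloring $\chi':F\to\{0,\ldots,4\}$. Let $\ell=4s$ and $\tau=7\ell+1$. For each vertex $a$, create a \emph{track}, a path of unit edges whose nodes have coordinates $-3\ell,\ldots,7\ell$. For each edge $e=ab$, identify the nodes with coordinate $\ell\chi'(e)$ on tracks $a$ and $b$, forming a \emph{junction}. The metric is shortest-path distance, with different components placed very far apart.

Put one request with window $[0,\tau]$ at each junction. For each vertex $a$ and each index $t=0,\ldots,\tau-1$, put seven requests with window $[t,t+1]$ at coordinate $t-\ell\chi(a)$ of track $a$. Call these seven requests a \emph{stop}.

Junctions on the same track have coordinates that differ by at least $\ell$, and a path can change tracks only at a junction. Hence any two junctions are at least $\ell$ apart, and a junction is at least $\ell$ from any track that does not contain it. Moreover, stops with indices $t$ and $t'$ on different tracks are at least $\ell-|t-t'|$ apart. For tracks of different colors, this follows from the coordinates. Tracks of the same color share no junction and so are at least $\ell$ apart.

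If $G$ has a vertex cover of size $k$, send one repairman along each of its tracks at unit speed, reaching the stop with index $t$ at time $t$. The repairman on track $a$ reaches the junction of an incident edge $e$ at time $\ell(\chi(a)+\chi'(e))\le7\ell$. Thus $\OPT_k\ge7\tau k+|F|$.

Now consider any run at speedup $s$. Say that it \emph{makes} a stop if it services one of its requests. It makes at most one stop of each index, since $\ell>s$. Stops that it makes with consecutive indices lie on the same track, since $\ell-1>2s$. If it makes the stop with index $t$ on track $a$, it stays within $s$ of that track during $[t,t+1]$, so any junction it services in that time is on track $a$.

Let $m$ be the number of indices for which the run makes no stop. If $m=0$, it earns at most $7\tau$ from stops, and all the junctions it services are on one track. If $m\ge1$, the other indices form at most $m+1$ blocks of consecutive integers. The run services at most 3 junctions during each block and at most one during the unit interval of each missed index. That is at most $4m+3\le7m$ junctions, so its entire profit is at most $7(\tau-m)+7m=7\tau$.

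It follows that $k$ runs at speedup $s$ earn at most $7\tau k$ plus the number of edges covered by some $k$ vertices. If every vertex cover has size greater than $(1+\delta)k$, any $k$ vertices leave more than $\delta k$ edges uncovered, and the profit is less than $7\tau k+|F|-\delta k$. Since $7\tau k+|F|\le206sk$, an algorithm as in the theorem with $\eta=\delta/206$ would distinguish the two cases.
\end{proof}

These instances have $D\le L\le29s$. Unless P $=$ NP, the speedup in Theorem~\ref{thm:exact} is therefore optimal up to a constant factor, and the speedup in Theorem~\ref{thm:arbitrary} is optimal up to its logarithmic factor.

\section{Conclusion}

Frederickson and Wittman showed that speedup can pay for trimming the windows of one repairman. We have shown that it can also pay for coordinating any number of repairmen. Constant speedup recovers the entire optimal profit when crowding is bounded, and logarithmic speedup recovers any fixed fraction less than 1 for arbitrary windows. Two questions remain. We have made no attempt to reduce the constant in Lemma~\ref{lem:speed}, and we do not know the least speedup that suffices for a fleet with unit windows. We also do not know how much of the factor $\log n$ in Theorem~\ref{thm:arbitrary} is necessary.

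\end{document}
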